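# Finding the Best Split: Statistical and Low-Degree Thresholds in a Gaussian Model with Many Good Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split regression looks for several accurate linear models on disjoint groups of variables. We ask how many observations are needed to find such a split when one exists. In the Gaussian model studied here, $p=Gk$ variables form $G$ hidden groups that are independent given the response. Each group is a regression on about $k$ independent predictors, with equal coefficients and $R^2$ close to a fixed $\theta<1$. We let $k\to\infty$, with $G$ at most polynomial in $k$. When $G\to\infty$, the recoverable fraction of the split jumps from zero to one at $n=2k\log G/(-\log(1-\theta)-\theta)$. Suitably tuned global minimizers of the split regularized objective succeed within a constant factor of this sample size. For $G\le k^{1-\delta}$, a spectral method recovers a positive fraction above the much larger size $n=p/\theta^2$. Below it, polynomial estimators of degree $k^{\delta/10}$ do not recover the equivalent of even one model. For larger $G$ this barrier lies at $n=k^{2+o(1)}$. For fixed $G$ and $\theta<1/2$, a reduction extends the lower bound of order $p$ to all polynomial-time algorithms, assuming the Kesten–Stigum conjecture for the Gaussian block model.

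## 1 Introduction

Let $\mathbf y\in\mathbb R^n$ hold $n$ responses and let $\mathbf X\in\mathbb R^{n\times p}$ hold the values of $p$ predictors. When $p$ is large, several small and quite different sets of predictors often explain the response equally well (Breiman 2001). Christidis, Lakshmanan, Smucler and Zamar (2020) proposed to fit $G$ such models at once. Their estimator, SplitReg, minimizes

$$
O(\beta)=\sum_{g=1}^G\Big\{\frac{\|\mathbf y-\mathbf X\beta^g\|^2}{2n}+\lambda_s\Big(\frac{1-\alpha}{2}\|\beta^g\|^2+\alpha\|\beta^g\|_1\Big)\Big\}+\lambda_d\sum_{g<h}\sum_{j=1}^p|\beta^g_j\beta^h_j| . \tag{1}
$$

For large $\lambda_d$ the last term forces the models to use disjoint variables. The method was designed as a practical substitute for a search over all splits. Its consistency theorem concerns the averaged prediction of a global minimizer, while its algorithm finds a coordinate-wise minimizer. Later work stresses the value of the individual models as alternative explanations of the data (Christidis, Van Aelst and Zamar 2025).

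The question behind the method is therefore still open: *when a split into accurate models exists, how much data does it take to find it, and does a practical method need more than exhaustive search?*

We study the simplest setting in which this question arises. There are $G$ hidden groups of about $k$ variables. Each is a textbook Gaussian regression for the same response, with equal coefficients and $R^2$ close to a fixed $\theta$. We prove the following.

1. For growing $G$, the statistical threshold is $n^*=2k\log G/(-\log(1-\theta)-\theta)$. Suitably tuned global minimizers of (1) recover most of the models from a constant multiple of $n^*$ observations.
2. Low-degree polynomial estimators need $k\min(G,k)$ observations, up to a factor $k^{o(1)}$, and polynomial-time methods succeed with that many. For $G\le k^{1-\delta}$ the two bounds meet exactly at $n=p/\theta^2$. This exceeds $p$ however strong the signal is.
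3. For fixed $G$ and $\theta<1/2$, every polynomial-time algorithm needs of order $p$ observations, unless a standard conjecture on community detection is false.

Having many good models has well documented benefits (Rudin et al. 2024). Our results show that it also has a cost. A single model of this kind is found by marginal screening. Further models of the same kind cost exhaustive search only a logarithmic factor, but each costs low-degree methods about $k/\theta^2$ more observations, until there are about $k$ models.

Known hardness results for sparse regression concern worst-case designs (Foster, Karloff and Thaler 2015; Lin, Mirrokni and Woodruff 2026) or nearly singular ones (Kelner et al. 2024; Buhai, Ding and Tiegel 2024). The last two papers connect regression with negatively spiked covariance matrices, as we do. Here, however, every set of $O(k)$ variables is well conditioned and prediction is easy.

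The closest technical result is that of Bandeira et al. (2021), which builds on Bandeira, Kunisky and Wein (2020). It gives a sharp low-degree bound for *detecting* a negative spike defined by a partition into a *fixed* number of groups. When $G$ grows, the trace of the sample covariance detects the spike long before it can be located, so estimation must be treated directly. For this we use the cumulant method of Schramm and Wein (2022). Related low-degree estimation bounds are known for block models (Kothari et al. 2023; Luo and Gao 2024; Sohn and Wein 2025; Chin et al. 2025) and, up to logarithmic factors, for Gaussian mixtures (Even, Giraud and Verzelen 2024).

Section 2 introduces the model. Section 3 treats exhaustive search, and Section 4 treats efficient methods. Section 5 discusses limitations and extensions. All proofs are in Appendix A.

## 2 The planted split model

Fix $\theta\in(0,1)$ and $A\ge1$. Throughout, $k\to\infty$ and $2\le G\le k^A$, and we put $p=Gk$ and $b=\sqrt{\theta/k}$. These quantities are known. Constants may depend on $\theta$, on $A$ and on fixed tolerances such as $\varepsilon$. "With high probability" means with probability tending to one.

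A labelling $\sigma\in\{1,\dots,G\}^p$ defines groups $S_g=\{j:\sigma_j=g\}$ and a matrix $N$ with $N_{ij}=I\{\sigma_i=\sigma_j\}$. Let $\mathcal S$ be the set of labellings with $\big||S_g|-k\big|\le k^{2/3}$ for all $g$. Unless stated otherwise, $\sigma$ is uniform on $\mathcal S$. Given $\sigma$, the data are $n$ independent copies of $(y,x)$, where

$$
y\sim\mathcal N(0,1),\qquad x=by\mathbf 1+w,\qquad w\sim\mathcal N(0,\Sigma),\qquad \Sigma=I-b^2N, \tag{2}
$$

and $w$ is independent of $y$. We write $W=\mathbf X-b\mathbf y\mathbf 1'$. This matrix carries all the information about $\sigma$.

The covariance of $x$ is $I+b^2(\mathbf 1\mathbf 1'-N)$. Three facts explain the choice of model.

1. Within a group the predictors are independent standard normal, and $y=b\sum_{j\in S_g}x_j+\epsilon_g$ with $\epsilon_g$ independent of them. This regression has $R^2=b^2|S_g|=\theta+o(1)$.
2. The groups are independent given $y$. Together with the first fact, this determines (2).
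3. For fixed $M$, the covariance of any $Mk$ predictors has eigenvalues in $[1-\theta-o(1),\,1+M\theta]$.

### 2.1 The case of a single model

Suppose the $p$ variables have unknown signs and are hidden among $p_0$ candidates, the rest being independent noise. The covariance of a candidate with $y$ is then $\pm b$ or zero. By Bernstein's inequality, thresholding the sample covariances finds the relevant variables and their signs from $O(k\log p_0)$ observations.

If there were only one group, this would finish the job. With several groups it leaves problem (2), which therefore isolates the cost of multiplicity.

### 2.2 Measuring recovery

For an estimator $F$ of $N$, define its *gain* by

$$
\Gamma(F)=\frac{E\|N-EN\|_F^2-E\|N-F\|_F^2}{k^2}.
$$

Ignoring the data gives gain at most $0$. Knowing the split gives gain $(1+o(1))(G-1)$. Thus the gain roughly counts the groups that have been found.

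The gain also controls predictive accuracy. For a set $S$ of variables, let $R^2(S)$ be the population coefficient of determination, and put $\mathrm{SNR}(S)=R^2(S)/(1-R^2(S))$. Write $a_g=|S\cap S_g|/k$ and $\varphi(a)=\theta a/(1-\theta a)$. The *excess* of $S$ is
$$
\mathcal E(S)=\mathrm{SNR}(S)-G\varphi(|S|/p).
$$

**Proposition 1.** *Let $\sigma$ have any distribution on $\mathcal S$ that is invariant under permutations of the variables.*

1. *We have $\mathrm{SNR}(S)=\sum_g\varphi(a_g)$. Moreover, $\mathcal E(S)$ lies between two positive constants times $\sum_g(a_g-|S|/p)^2$.*
2. *Fix $M,c>0$. Let $\hat S$ be a random set with $|\hat S|\le Mk$ and $E\mathcal E(\hat S)\ge c$, and put $u=\mathbf 1_{\hat S}-(|\hat S|/p)\mathbf 1$. There are constants $t,c'>0$ such that $\Gamma(EN+tuu')\ge c'$ for large $k$.*

By part 2, a set of $O(k)$ variables chosen blindly has expected excess $o(1)$. For large $G$, a blind choice of $k$ variables has $R^2\approx\theta/(1+\theta)$, while a true group has $R^2\approx\theta$. With $\theta=0.95$ these values are $0.49$ and $0.95$. Finding just one set that beats a blind choice by a constant margin gives a gain bounded away from zero.

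## 3 Recovery by exhaustive search

Put
$$
\psi(\theta)=-\log(1-\theta)-\theta,\qquad n^*=\frac{2k\log G}{\psi(\theta)} .
$$
Let $\hat\sigma\in\mathcal S$, with groups $\hat S_g$, minimize $\max_g\|W\mathbf 1_{\hat S_g}\|$.

**Theorem 1.** *Suppose that $G\to\infty$, and fix $\varepsilon\in(0,1)$.*

1. *If $n\ge(1+\varepsilon)n^*$, then after relabelling, $\max_g|\hat S_g\triangle S_g|/k\to0$ in probability. In particular, a gain of $(1-o(1))G$ is attainable.*
2. *If $n\le(1-\varepsilon)n^*$, every estimator has gain at most $o(G)$.*

The global optimum of SplitReg succeeds at the same order of sample size. We apply (1) directly to the data (2), whose variables already have mean zero and variance one.

**Theorem 2.** *For every $\eta>0$ there is $C=C(\theta,\eta)$ with the following property. Let $n\ge Ck\log G$, $\alpha\in[0,1]$, $0\le\lambda_s\le b/2$ and $\lambda_d\ge3$. Then with high probability, uniformly over $\sigma\in\mathcal S$, every global minimizer of (1) has disjoint supports, and all but $\eta G$ of these supports differ from a true group in at most $\eta k$ variables.*

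The range of $\lambda_s$ is natural, since the population Lasso is null for $\lambda_s\ge b$.

## 4 Computing the split

### 4.1 Two efficient estimators

The sum of $w$ over a true group has unusually small variance. This suggests using the bottom eigenvectors of $W'W$. When the groups are small, one can instead test pairs of variables.

**Theorem 3.** *Fix $\varepsilon>0$. There are constants $c,C>0$ such that the following hold.*

1. *If $n\ge(1+\varepsilon)p/\theta^2$, a polynomial-time spectral estimator has gain at least $cG$ for large $k$. If $n/p\to\infty$, such an estimator has gain $(1-o(1))(G-1)$.*
2. *If $n\ge Ck^2\log p$, thresholding the entries of $W'W$ recovers $N$ exactly with high probability.*

For fixed $G$, the first threshold is the familiar transition for spiked covariance matrices (Baik and Silverstein 2006). Our proof allows $G$ to grow.

### 4.2 A lower bound for polynomial estimators

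An estimator has *degree $D$* if each entry is a polynomial of degree at most $D$ in $\mathbf X$. The coefficients may depend arbitrarily on $\mathbf y$. Failure at degrees much larger than $\log p$ is a standard form of evidence for computational hardness (Schramm and Wein 2022).

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Suppose that*
$$
n\le(1-\varepsilon)\,p/\theta^2,\qquad 2\le D\le n,\qquad nD^9=o(k^2).
$$
*Then, for large $k$, every estimator $F$ of degree $D$ satisfies $\Gamma(F)\le Cn/k^2=o(1)$.*

The bound is $o(1)$ and not merely $o(G)$. By Proposition 1, it is smaller than the gain from a single model of size $O(k)$ that beats a blind choice.

If $G\le k^{1-\delta}$, the theorem covers degree $k^{\delta/10}$ all the way to the threshold of Theorem 3. If $G\ge k^{1-o(1)}$, it covers that degree for $n\le k^{2-\delta}$. Table 1 summarizes the two regimes.

| Number of models | Exhaustive search | Low degree fails below, polynomial time succeeds above |
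|---|---|---|
| $G\to\infty$, $G\le k^{1-\delta}$ | $2k\log G/\psi(\theta)$ | $kG/\theta^2$ |
| $k^{1-o(1)}\le G\le k^A$ | $2k\log G/\psi(\theta)$ | $k^{2+o(1)}$ |

*Table 1: Sample size thresholds in model (2).*

The main difficulty is the constant. The usual cumulant bound treats the data as a signal plus white noise. A negative spike leaves white noise of variance only $1-\theta$, so that bound deteriorates as the models become accurate. We keep the full covariance $\Sigma$ instead. We then show that $\Sigma^{-1}$ barely enlarges the relevant cumulant tensors, because their indices must repeat.

### 4.3 A lower bound for all polynomial-time algorithms

In this subsection every group has exactly $k$ variables. In the *Gaussian block model* one observes
$$
Y=\frac{\lambda}{k}N+H,
$$
where $H$ is symmetric with independent centered normal entries, of variance $1/p$ above the diagonal and $2/p$ on it.

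**Kesten–Stigum conjecture.** *Fix $G$ and $\lambda<1$, and let $\sigma$ be uniform among labellings with equal group sizes. Every randomized polynomial-time estimator of $N$ from $Y$ has gain at most $o(1)$.*

This is the Gaussian form of the conjecture of Decelle et al. (2011); see Lesieur, Krzakala and Zdeborová (2015) and Banks et al. (2018). As usual, algorithms may use real arithmetic and draw normal variables. The next theorem does not depend on the conjecture.

**Theorem 5.** *Let $\varepsilon\in(0,1)$ and suppose that*
$$
\theta\sqrt{\frac{2}{1-\theta}}\,\Big(1+\sqrt{\frac np}\Big)\le(1-\varepsilon)\lambda. \tag{3}
$$
*There is a randomized polynomial-time map that, for every $\sigma$ with equal group sizes, sends $Y$ to a data set within total variation distance $e^{-\varepsilon^2p/2}$ of $n$ observations from (2) with the same $\sigma$.*

Brennan and Bresler (2020) produced weak negative spikes by inverting Wishart matrices. Our map is linear in $Y$ and produces spikes of constant strength. Its last step adds Gaussian noise to make a covariance isotropic, a device that they also use.

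**Corollary 1.** *Assume the Kesten–Stigum conjecture. Fix $G$, $\theta<1/2$ and $\varepsilon\in(0,1)$. Let $\sigma$ be uniform among labellings with equal group sizes, and let*
$$
n\le(1-\varepsilon)\Big(\frac1\theta\sqrt{\frac{1-\theta}{2}}-1\Big)^2p .
$$

1. *Every polynomial-time estimator has gain at most $o(1)$. Every set of $O(k)$ variables chosen in polynomial time has expected excess $o(1)$.*
2. *If the conditions of Theorem 2 also hold with $\eta=1/10$, every polynomial-time algorithm returns a global minimizer of (1) with probability $o(1)$.*

The sample sizes in part 2 form a nonempty range once $G$ is a large constant. As $\theta\to0$, the bound on $n$ comes within a factor two of $p/\theta^2$.

## 5 Discussion

In model (2), the best split is statistically accessible when each group is small relative to the sample. The lower bounds indicate that, for $G\le k^{1-\delta}$, it becomes computationally accessible only when the sample is large enough to fit all $p$ variables together. The distinction between a global minimizer of (1) and the output of an algorithm therefore matters. Under the assumptions of Corollary 1(2), the former finds most of the true models. No efficient procedure finds even one model of comparable size that beats a blind choice, and this includes coordinate descent run for polynomially many steps.

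These results concern the individual models and do not say that their average predicts poorly. With equal group sizes, the average of the true models is $(b/G)\mathbf 1'x$, whatever the split. An ensemble can thus predict well while its members carry no information about the true groups.

The analysis assumes Gaussian data, equal coefficients and known $k$, $G$ and $\theta$. The lower bounds carry over to larger families containing (2), but the upper bounds would need new arguments. Theorem 4 is unconditional but restricted to polynomial estimators. Corollary 1 covers all efficient algorithms but rests on a conjecture and requires $\theta<1/2$. A reduction for $\theta\ge1/2$, and the exact threshold for $G\ge k$, remain open.

## Appendix A: Proofs

Let $P$ be the orthogonal projection onto the span of $\mathbf 1_{S_1},\dots,\mathbf 1_{S_G}$, and put $s=\theta/(1-\theta)$. For $\sigma\in\mathcal S$ we have $\|\Sigma-(I-\theta P)\|\le k^{-1/3}$ in operator norm.

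We use the following bound of Davidson and Szarek (2001). For an $n\times m$ standard normal matrix $Z$, each of the inequalities
$$
\|Z\|\le\sqrt n+\sqrt m+t,\qquad \min_{\|v\|=1}\|Zv\|\ge\sqrt n-\sqrt m-t \tag{4}
$$
fails with probability at most $e^{-t^2/2}$.

### Proof of Proposition 1

The conditional precision of $y$ given $x_S$ is $1+b^2\mathbf 1'\Sigma_{SS}^{-1}\mathbf 1$. The matrix $\Sigma_{SS}$ is block diagonal, and a block of size $m$ contributes $b^2m/(1-b^2m)$. This gives the formula for $\mathrm{SNR}(S)$.

Put $\bar a=|S|/p$ and $\Delta(S)=\sum_g(a_g-\bar a)^2$. We have $\sum_g(a_g-\bar a)=0$, and $\varphi''$ lies between two positive constants on $[0,1+k^{-1/3}]$. Taylor's formula at $\bar a$ proves part 1.

For part 2, symmetry gives $EN=(1-q)I+q\mathbf 1\mathbf 1'$ with $q\in[0,1]$. Since $u\perp\mathbf 1$, we get $u'(EN)u\le\|u\|^2\le Mk$. Also
$$
u'Nu=k^2\sum_g(a_g-\bar a|S_g|/k)^2=k^2(\Delta(\hat S)+o(1))
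$$
uniformly. Hence $\Gamma(EN+tuu')\ge2tE\Delta(\hat S)-t^2M^2-o(1)$. By part 1, $E\Delta(\hat S)$ is bounded below, so a small constant $t$ works. ∎

### Proof of Theorem 1

*Part 1.* Fix $\sigma\in\mathcal S$ and $\eta\in(0,1/3)$, and put $\tau=(\log G)^{-1/2}$. The number of sets $T$ that meet at most $2/\tau$ groups is at most
$$
(G4^k)^{2/\tau}=e^{o(k\log G)}=e^{o(n)}.
$$
By the chi-squared tail bound, with high probability all these sets satisfy
$$
\|W\mathbf 1_T\|^2=(1+o(1))\,n\,\mathbf 1_T'\Sigma\mathbf 1_T . \tag{5}
$$
On this event every true group, and hence every group of $\hat\sigma$, is a set $S$ with
$$
\big||S|-k\big|\le k^{2/3},\qquad \|W\mathbf 1_S\|^2\le nk(1-\theta+o(1)). \tag{6}
$$
We show that, with high probability, no set with $\max_ga_g\le1-\eta$ satisfies (6).

Take such a set, with size as in (6). Write $S=T\cup U$, where $T$ is the part of $S$ in the groups with $a_g\ge\tau$ and $U$ is the rest. Put $a=\min(|T|/k,1)$. The vectors $u=W\mathbf 1_T/\sqrt k$ and $v=W\mathbf 1_U/\sqrt k$ are independent, because they involve different groups. We have $v\sim\mathcal N(0,\nu I_n)$ with $\nu=1-a+o(1)$. If $T$ satisfies (5), then
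$$
\|u\|^2/n\ge a-\theta a\min(a,1-\eta)-o(1)=a(1-\theta a)+\theta a(a-1+\eta)_+-o(1).
$$
A Gaussian integral gives
$$
E\big[e^{-s\|u+v\|^2/2}\mid u\big]=(1+s\nu)^{-n/2}\exp\Big(-\frac{s\|u\|^2}{2(1+s\nu)}\Big),
$$
and $1+s(1-a)=(1-\theta a)/(1-\theta)$. By Markov's inequality, the probability that $T$ satisfies (5) and $S$ satisfies (6) is at most
$$
\exp\Big(-\frac n2\big[\psi(\theta)-\psi(\theta a)+\theta^2a(a-1+\eta)_+-o(1)\big]\Big).
$$

Since $\binom pm\le G^me^k$, the number of sets $S$ with given $|T|$ and $|U|$ is at most
$$
\exp\big((1-a+o(1))k\log G\big)\le\exp\Big(\frac n2\Big[\frac{(1-a)\psi(\theta)}{1+\varepsilon}+o(1)\Big]\Big).
$$
Convexity gives $\psi(\theta a)\le a\psi(\theta)$. The product of the last two bounds is therefore at most
$$
\exp\Big(-\frac n2\Big[\frac{\varepsilon(1-a)\psi(\theta)}{1+\varepsilon}+\theta^2a(a-1+\eta)_+-o(1)\Big]\Big)\le e^{-cn},
$$
uniformly in $a\in[0,1]$. There are $O(k^2)$ pairs $(|T|,|U|)$, so a union bound applies.

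Thus each group of $\hat\sigma$ shares more than $(1-\eta)k$ variables with a true group. This matching is a bijection because $\eta<1/3$. Since $\eta$ is arbitrary, the first assertion follows. The matrix $\hat N$ of $\hat\sigma$ has $\|\hat N-N\|_F^2=O(Gk^2)$ always, and $o(Gk^2)$ in probability. Its gain is therefore $(1-o(1))G$.

*Part 2.* We use an area argument in the style of Reeves, Xu and Zadik (2019). Let $W_m$ consist of $m$ rows $w_1,\dots,w_m$, and put $N_m=E[N\mid W_m]$. The largest possible gain from $m$ observations is $\Gamma_m=E\|N_m-EN\|_F^2/k^2$. It is nondecreasing in $m$.

The normal law maximizes entropy for a given covariance, so
$$
2I(\sigma;w_{m+1}\mid W_m)\le E\log\det(I-b^2N_m)-E\log\det\Sigma .
$$
The matrix $N_m$ is positive semidefinite with trace $p$, and $\log(1-z)\le-z-z^2/2$ on $[0,1)$. Also $\log\det\Sigma=G\log(1-\theta)+o(G)$. Hence, uniformly in $m$,
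$$
2I(\sigma;w_{m+1}\mid W_m)\le G\psi(\theta)+o(G)-\theta^2\Gamma_m/2. \tag{7}
$$

Fix $\varepsilon'>0$ and let $n_1=\lceil(1+\varepsilon')n^*\rceil$. By part 1, $W_{n_1}$ confines $\sigma$, with high probability, to a set of at most $G!\,2^pG^{o(p)}=G^{o(p)}$ labellings. Chernoff's bound gives $|\mathcal S|=(1-o(1))G^p$. By Fano's inequality,
$$
2I(\sigma;W_{n_1})\ge(2-o(1))p\log G=(1-o(1))n^*G\psi(\theta).
$$
Now sum (7) over $m<n_1$. At least $\varepsilon n^*$ of these values of $m$ have $\Gamma_m\ge\Gamma_n$. We obtain $\varepsilon\theta^2\Gamma_n/2\le(\varepsilon'+o(1))G\psi(\theta)$. Since $\varepsilon'$ is arbitrary, $\Gamma_n=o(G)$. ∎

### Proof of Theorem 2

With high probability every column of $\mathbf X$ has squared norm less than $2n$. Suppose that $\beta_j^g$ and $\beta^h_j$ are both nonzero for some $g\ne h$. Increase the absolute value of one by $t$ and decrease that of the other by $t$. Near $t=0$ the objective is quadratic in $t$, with leading coefficient less than $2+\lambda_s-\lambda_d<0$. So minimizers have disjoint supports.

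Put $\mu=\alpha\lambda_s/b\in[0,1/2]$. For $v\in\mathbb R^p$ let $u=b\mathbf 1'v$, and define
$$
L(v)=(1-u)^2+v'(I-\theta P)v,\qquad J(v)=L(v)+2\mu u .
$$
Then $E[(y-x'v)^2\mid\sigma]=(1+o(1))L(v)$ uniformly in $v$, and $\mu u\le\alpha\lambda_s\|v\|_1$.

Suppose that $v$ has support $S$ of size $zk>0$, with mean $\bar v$ on $S$. Completing the square gives
$$
J(v)=h(z)+\Big(1+\frac1{sz}\Big)(u-u_z)^2+(1-\theta)\|v-\bar v\mathbf 1_S\|^2+\theta\|(I-P)v\|^2, \tag{8}
$$
where $u_z=(1-\mu)sz/(1+sz)$ and $h(z)=1-(1-\mu)u_z$. Also $J(0)=h(0)$. The function $h$ is decreasing and strictly convex, with $0\le h(1)\le1$ and $|h'(1)|\le1$.

Fix $\delta\in(0,1/2)$ and an integer $M\ge2$. There are at most $(eG)^{Mk}$ sets of $\min(Mk,p)$ variables. Apply (4) to each set together with $y$, after whitening. If $C$ is large in terms of $\delta$ and $M$, then with high probability
$$
\|\mathbf y-\mathbf Xv\|^2/n\ge(1-\delta)L(v)
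$$
for all $v$ with at most $Mk$ nonzero entries.

The models $v^g=u_1\mathbf 1_{S_g}/(b|S_g|)$ are disjoint and have $J(v^g)=h(1)+o(1)$. Their ridge penalties are $o(1)$, and their $\ell_1$ penalties equal $\mu u_1$. So $2\inf O\le G(h(1)+\delta)$ with high probability.

Let a minimizer have supports of sizes $z_gk$, and let $\mathcal G=\{g:z_g\le M\}$. Since $\sum_gz_g\le G$, we have $|\mathcal G|\ge G(1-1/M)$. The preceding two bounds give $\sum_{g\in\mathcal G}J(\beta^g)\le G(h(1)+4\delta)$. Define
$$
e_g=J(\beta^g)-h(1)-h'(1)(z_g-1).
$$
By (8) and convexity, $e_g\ge0$. Summing gives $\sum_{g\in\mathcal G}e_g\le G(4\delta+2/M)$. For any $e>0$ we can therefore choose $\delta$ and $M$ so that $e_g\le e$ for all but $\eta G$ models.

Consider such a model, with support $S$, and let $e$ be small. By (8), $z$ is close to $1$ and $u$ is close to $u_1\ge\theta/2$. Hence $k\bar v^2=u^2/(\theta z^2)$ is bounded below. The last two terms of (8) then show that $\|(I-P)\mathbf 1_S\|^2/k$ is small. All these estimates are uniform in $\mu$, $k$ and $G$. Finally,
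$$
\|(I-P)\mathbf 1_S\|^2=\sum_g|S\cap S_g|\Big(1-\frac{|S\cap S_g|}{|S_g|}\Big)\ge|S|\Big(1-\max_g\frac{|S\cap S_g|}{|S_g|}\Big).
$$
So $S$ contains almost all of one group and has almost the same size. Taking $e$ small in terms of $\theta$ and $\eta$ completes the proof. ∎

### Proof of Theorem 3

*Part 1.* Compress $W'W/n$ to the subspace $\mathbf 1^\perp$, and let $\hat P$ project onto the bottom $G-1$ eigenvectors of the result. We have $N\succeq(1-o(1))kP$ and $\langle\hat P,EN\rangle\le G-1$. For a constant $c_1>0$, therefore,
$$
\Gamma(EN+c_1k\hat P)\ge2c_1E\langle\hat P,P\rangle-(c_1^2+o(1))(G-1). \tag{9}
$$
Put $P_0=P-\mathbf 1\mathbf 1'/p$. If $n/p\to\infty$, then (4) gives $\|W'W/n-(I-\theta P)\|\to0$ in probability. Hence $\|\hat P-P_0\|\to0$, and (9) with $c_1=1$ proves the second assertion.

For the first assertion, discard observations so that $p/n\to\gamma=\theta^2/(1+\varepsilon)$. Choose a basis of $\mathbf 1^\perp$ adapted to $P_0$. With high probability, the compressed matrix is within $o(1)$ in operator norm of
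$$
B=\frac1n\,[\sqrt{1-\theta}\,Z_1,\ Z_2]'\,[\sqrt{1-\theta}\,Z_1,\ Z_2],
$$
where $[Z_1,Z_2]$ is standard normal and $Z_1$ has $G-1$ columns.

Let $0<t<t_0=(1-\sqrt\gamma)^2$. By (4), with high probability $Z_2'Z_2/n-tI$ is positive definite and $R=(tI-Z_2Z_2'/n)^{-1}$ has bounded norm. The Schur complement of this block in $B-tI$ is
$$
t\big[(1-\theta)Z_1'RZ_1/n-I\big].
$$
Since $G=o(n)$, Bernstein's inequality and a net argument give $\|Z_1'RZ_1/n-(\operatorname{Tr}R/n)I\|\to0$ in probability. By the Marchenko–Pastur law, $\operatorname{Tr}R/n$ converges to a limit $m(t)$, and
$$
\lim_{t\uparrow t_0}m(t)=\frac{1-\gamma}{t_0}-\frac{\sqrt\gamma}{1-\sqrt\gamma}=\frac1{1-\sqrt\gamma}.
$$
As $\theta>\sqrt\gamma$, we can fix $t<t_0$ with $(1-\theta)m(t)<1$. The Schur complement is then negative definite with high probability, so $B$ has $G-1$ eigenvalues below $t$.

For every unit vector $v$ in the range of $\hat P$, it follows from (4) that
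$$
t+o(1)\ge v'Bv\ge(t_0-o(1))(1-\theta\|P_0v\|^2).
$$
Thus $E\langle\hat P,P\rangle\ge(c_1-o(1))(G-1)$ with $c_1=(1-t/t_0)/\theta$. Now apply (9).

*Part 2.* For $i\ne j$, the entry $(W'W/n)_{ij}$ has conditional mean $-b^2N_{ij}$. By Bernstein's inequality, with high probability all entries are within $O(\sqrt{\log p/n})$ of their means. This is less than $b^2/2$ when $C$ is large. ∎

### Proof of Theorem 4

The pair $(\sigma,W)$ is independent of $\mathbf y$. By conditioning on $\mathbf y$, we may assume that the entries of $F$ are polynomials in $W$. Put $\xi=N_{12}-EN_{12}$. We show that every polynomial $f$ of degree at most $D$ satisfies
$$
\big(E[\xi f(W)]\big)^2\le\frac{Cn}{p^2}\,E f(W)^2 . \tag{10}
$$
This implies $E(N_{12}-F_{12})^2\ge\operatorname{Var}N_{12}-Cn/p^2$. Summing over all pairs then proves the theorem.

*Step 1: an expansion in cumulants.* Let $K_d$ be the tensor of order $2d$ whose entries are the joint cumulants
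$$
K_d(i_1,\dots,i_{2d})=\kappa(N_{12},N_{i_1i_2},\dots,N_{i_{2d-1}i_{2d}}).
$$
For $t\in\mathbb R^{n\times p}$ we have $E[e^{\langle t,W\rangle}\mid\sigma]=\exp(\|t\|_F^2/2-b^2\langle t't,N\rangle/2)$. So, near $t=0$,
$$
\frac{E[\xi e^{\langle t,W\rangle}]}{E e^{\langle t,W\rangle}}=\sum_{d\ge1}Q_d(t),\qquad Q_d(t)=\frac{(-b^2/2)^d}{d!}\big\langle K_d,(t't)^{\otimes d}\big\rangle .
$$
Multiply by the denominator and apply the differential operator $f(\partial_t)$ at $t=0$. This gives
$$
E[\xi f(W)]=\sum_{1\le d\le D/2}E\big[(Q_d(\partial)f)(W)\big]. \tag{11}
$$

For a polynomial $R(t)=\sum_\nu r_\nu t^\nu$, put $\|R\|_*^2=\sum_\nu\nu!\,r_\nu^2$. Let $Z$ be standard normal and let $g$ be a polynomial. Gaussian integration by parts and the orthogonality of Hermite polynomials give
$$
\big(E[R(\partial)g(Z)]\big)^2\le\|R\|_*^2\,Eg(Z)^2.
$$
Given $\sigma$, write $W=Z\Sigma^{1/2}$. Apply this bound to $g(Z)=f(Z\Sigma^{1/2})$ and $R(t)=\sum_{d\le D/2}Q_d(t\Sigma^{-1/2})$. By (11) and the Cauchy–Schwarz inequality in $\sigma$,
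$$
\big(E[\xi f]\big)^2\le Ef^2\sum_{1\le d\le D/2}E\big\|Q_d(\,\cdot\,\Sigma^{-1/2})\big\|_*^2 .
$$

For a tensor $T$ of order $2d$, write $\langle T,(t't)^{\otimes d}\rangle=\langle T\otimes J,t^{\otimes2d}\rangle$ with $J=I_n^{\otimes d}$. The squared norm of this polynomial is
$$
\sum_\pi\langle T,\pi T\rangle\langle J,\pi J\rangle\le\|T\|^2\sum_\pi\langle J,\pi J\rangle=\|T\|^2\prod_{i=1}^d2i(n+2i-2).
$$
Here $\pi$ runs over the permutations of the $2d$ positions, and the inequality uses $\langle J,\pi J\rangle\ge0$. The last sum is the squared norm of the polynomial $\|z\|^{2d}$ on $\mathbb R^n$, which is computed by applying the Laplacian $d$ times. Taking $T=(\Sigma^{-1/2})^{\otimes2d}K_d$, we obtain
$$
\big(E[\xi f]\big)^2\le Ef^2\sum_{1\le d\le D/2}\frac{(b^4(n+D))^d}{2^dd!}\,E\big\langle K_d,(\Sigma^{-1})^{\otimes2d}K_d\big\rangle. \tag{12}
$$

*Step 2: independent labels.* Let $K_d^0$ be the same cumulant tensor for independent uniform labels. Such labels fall outside $\mathcal S$ with probability at most $\zeta=2Ge^{-k^{1/3}/3}$. Conditioning on $\mathcal S$ therefore changes each joint moment of the $N_{ij}$ by at most $\zeta$. Recall that
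$$
\kappa(V_1,\dots,V_m)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}E\prod_{i\in B}V_i , \tag{13}
$$
where $\mathcal P$ runs over set partitions. The absolute values of the coefficients sum to at most $m^m$. As $d+1\le D$, the entries of $K_d-K_d^0$ are at most $D^{D+1}\zeta$ in absolute value.

The hypotheses give $D=o(k^{1/5})$, and $\|\Sigma^{-1}\|$ is bounded on $\mathcal S$. Hence the sum in (12), evaluated at $K_d-K_d^0$, is at most $e^{O(D\log k)}\zeta^2=o(p^{-2})$. At the cost of a factor two, it remains to bound that sum with $K_d^0$ in place of $K_d$.

*Step 3: the size of the cumulants.* Associate with a tuple $(i_1,\dots,i_{2d})$ the multigraph with edges $\{1,2\},\{i_1,i_2\},\dots,\{i_{2d-1},i_{2d}\}$. A cumulant vanishes when its arguments fall into two independent families. So $K_d^0$ vanishes unless this graph is connected, has no loops, and has no vertex of degree one.

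Suppose that the graph has these properties and has $\ell+2$ vertices. Let $r=d-\ell-1\ge0$ be the number of edges minus the number of vertices. We claim that
$$
|K_d^0(i_1,\dots,i_{2d})|\le G^{-(\ell+1)}D^{3r}. \tag{14}
$$

Replace each $N_{ij}$ by $\bar N_{ij}=N_{ij}-1/G$, which leaves the cumulant unchanged. Let $v$ be a vertex of degree two, with neighbours $i$ and $j$, possibly equal. Averaging over the label of $v$ gives
$$
E_{\sigma_v}\bar N_{iv}=0,\qquad E_{\sigma_v}\bar N_{iv}\bar N_{vj}=\bar N_{ij}/G .
$$
So only partitions that keep these two edges together contribute to (13). The cumulant thus equals $1/G$ times the cumulant of the graph in which the two edges are replaced by the single edge $\{i,j\}$. This operation preserves $r$ and connectedness. Repeat it as long as possible.

If $r=0$, we end with one loop, whose cumulant is $1-1/G$, and (14) follows. Otherwise we end with a connected graph with $v_0$ vertices, $m\ge2$ edges and minimum degree at least three. Then $m\le\min(3r,D)$. Return to the uncentered variables. The moment of a set $B$ of edges is $G^{-\mathrm{rk}(B)}$, where $\mathrm{rk}(B)$ is the number of edges in a spanning forest of $B$. By connectedness, $\sum_{B\in\mathcal P}\mathrm{rk}(B)\ge v_0-1$ for every partition. So (13) is at most $m^mG^{-(v_0-1)}$ in absolute value, which proves (14).

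*Step 4: the effect of $\Sigma^{-1}$.* Let $\mathcal I$ be the set of tuples in which no index other than $1$ and $2$ occurs exactly once. By Step 3, $K^0_d$ is supported on $\mathcal I$. For $\sigma\in\mathcal S$,
$$
\Sigma^{-1}=I+\sum_g\frac{b^2}{1-b^2|S_g|}\mathbf 1_{S_g}\mathbf 1_{S_g}' .
$$
Its entries are nonnegative and at most those of $I+(c_0/k)N$, for a constant $c_0$. The submatrix of $(\Sigma^{-1})^{\otimes2d}$ indexed by $\mathcal I$ is symmetric, so its norm is at most its largest row sum. The sum of row $\mathbf i$ is at most
$$
\sum_{B\subseteq\{1,\dots,2d\}}(c_0/k)^{|B|}\ \#\{\mathbf j\in\mathcal I:\ j_l=i_l\text{ for }l\notin B,\ \ \sigma_{j_l}=\sigma_{i_l}\text{ for }l\in B\}.
$$

Fill the positions of $B$ in order. Call a value *fresh* if it is not $1$ or $2$, does not occur in $\mathbf i$, and has not been used earlier. Each position has at most $2k$ fresh choices and at most $3D$ other choices. Because $\mathbf j\in\mathcal I$, every fresh value must recur at a later position of $B$. So at most half of the positions are fresh. Since $3D\le2k$, the count is at most
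$$
2^{|B|}(2k\cdot3D)^{|B|/2}\le(5\sqrt{kD})^{|B|}.
$$
It follows that, for every $\sigma\in\mathcal S$,
$$
\big\langle K^0_d,(\Sigma^{-1})^{\otimes2d}K^0_d\big\rangle\le\big(1+5c_0\sqrt{D/k}\big)^{2d}\|K_d^0\|^2 . \tag{15}
$$

*Step 5: summation.* We count the tuples of Step 3 with given $\ell$ and $r$. There are at most $p^\ell/\ell!$ choices for the set of indices other than $1$ and $2$. Each of these occurs at least twice, and $1$ and $2$ occur at least once. The remaining $2r$ occurrences can be allotted in at most $(\ell+2)^{2r}\le D^{2r}$ ways. Given the multiplicities, there are at most $(2d)!/2^\ell$ tuples. Since $(2d)!\le(2^dd!)^2$, the number of tuples divided by $2^dd!$ is at most
$$
p^\ell D^{2r}\frac{2^dd!}{2^\ell\ell!}\le p^\ell D^{2r}(2d)^{r+1}\le2(\ell+1)(r+1)\,p^\ell D^{3r}.
$$

Put $\omega=b^4(n+D)(1+5c_0\sqrt{D/k})^2$. By (14) and (15), the sum left at the end of Step 2 is at most
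$$
\frac{2\omega}{G^2}\sum_{\ell\ge0}(\ell+1)\Big(\frac{\omega p}{G^2}\Big)^{\ell}\ \sum_{r\ge0}(r+1)(\omega D^9)^r .
$$
The hypotheses give
$$
\frac{\omega p}{G^2}=(1+o(1))\frac{\theta^2(n+D)}{p}\le1-\varepsilon+o(1),\qquad \omega D^9=o(1).
$$
Both series are therefore bounded. Finally, $\omega/G^2=O(n/p^2)$, which proves (10). ∎

### Proof of Theorem 5

With equal group sizes, $N/k=P$ and $\Sigma=I-\theta P$. Add to $Y$ an independent antisymmetric matrix whose entries above the diagonal are independent $\mathcal N(0,1/p)$. The result is $\tilde Y=\lambda P+\Xi$, where all entries of $\Xi$ are independent $\mathcal N(0,2/p)$.

Put $a=\lambda/\theta$ and $c=\lambda^2(1-\theta)/\theta^2$. Draw a standard normal $n\times p$ matrix $Z$. Condition (3) gives
$$
\sqrt{cp/2}\ge\sqrt n+\sqrt p+\varepsilon\sqrt p.
$$
By (4), the matrix $cI_n-(2/p)ZZ'$ is therefore positive semidefinite except with probability $e^{-\varepsilon^2p/2}$. On the exceptional event, output anything. Otherwise draw an $n\times p$ matrix $V$ whose columns are independent centered normal vectors with this covariance, and set
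$$
W=\frac{aZ-Z\tilde Y+V}{\sqrt{a^2+c}}=\frac{Z(aI-\lambda P)+(V-Z\Xi)}{\sqrt{a^2+c}} .
$$

Given $Z$, the columns of $Z\Xi$ are independent $\mathcal N(0,(2/p)ZZ')$. So $V-Z\Xi$ has independent $\mathcal N(0,c)$ entries, whatever the value of $Z$ outside the exceptional event. Hence $W$ is within total variation distance $e^{-\varepsilon^2p/2}$ of a matrix with independent centered normal rows of covariance
$$
\frac{(aI-\lambda P)^2+cI}{a^2+c}=I-\frac{2a\lambda-\lambda^2}{a^2+c}\,P=I-\theta P .
$$
Draw an independent standard normal vector $\mathbf y$, and output $\mathbf y$ and $\mathbf X=b\mathbf y\mathbf 1'+W$. ∎

### Proof of Corollary 1

The bound on $n$ keeps the left side of (3) below a constant smaller than one. So Theorem 5 applies with some fixed $\lambda<1$ and some fixed tolerance.

Truncating the entries of an estimator to $[0,1]$ does not decrease its gain. Composing the truncated estimator with the map of Theorem 5 gives a polynomial-time estimator for the block model, with the same gain up to $o(1)$. By the conjecture, this gain is at most $o(1)$. The statement about sets then follows from Proposition 1(2).

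For part 2, suppose that an algorithm returns a global minimizer with probability bounded away from zero along a subsequence. Choose one of its $G$ models at random. Let $\hat S$ be its support if that has at most $2k$ elements, and the empty set otherwise. By Theorem 2, with probability bounded away from zero, $\hat S$ differs from some group $S_g$ in at most $k/10$ variables. In that case
$$
a_g-|\hat S|/p\ge0.9-1.1/G\ge0.35.
$$
By Proposition 1(1), $E\mathcal E(\hat S)$ is bounded away from zero along the subsequence. This contradicts part 1. ∎
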